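\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}[1]{\Pr\left[#1\right]}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vt}{\bm{t}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}

\title{On the Multidimensional Random Subset Sum Problem\\ for Gaussian Vectors: A Short Pigeonhole Proof}
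\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The multidimensional Random Subset Sum Problem asks how many random vectors are needed for their subset sums to approximate every point of $[-1,1]^d$, up to error $2\varepsilon$ in each coordinate. For independent standard normal vectors, Becchetti et al.\ proved in 2022, by a delicate second-moment analysis, that $\mathcal{O}(d^3 \log\frac1\varepsilon \cdot \log\frac d\varepsilon)$ of them are enough with high probability.

We give a short and elementary proof of their theorem. It uses the pigeonhole principle and the symmetry of the sample under changes of sign, and it never estimates the dependence between two subset sums. The proof also gives more. For every $\varepsilon\in(0,1)$ and every integer $k$ with $Cd\log\frac{2d}{\varepsilon}\le k\le \frac n2$, where $C$ is a universal constant, the sums of exactly $k$ out of $n$ such vectors have the approximation property with probability $1-2^{-\Omega(k)}$. The resulting sample size $\mathcal{O}(d\log\frac{2d}{\varepsilon})$ is optimal up to a constant factor when $\varepsilon\le\frac14$.
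\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of the \emph{Random Subset Sum Problem (RSSP)} consists of independent random variables $X_1,\dots,X_n$, a target $z$ and a tolerance $\varepsilon>0$. The question is how likely it is that some $S\subseteq[n]$ satisfies
\[
    \Bigl\lvert z-\sum_{i\in S}X_i\Bigr\rvert\le\varepsilon .
\]

The problem arose in the average-case analysis of Knapsack and Number Partition. Lueker \cite{lueker98} showed that, for variables uniform on $[-1,1]$, a sample of size $\mathcal{O}(\log\frac1\varepsilon)$ is likely to serve all the targets in an interval around the origin at once. His result has since become a standard tool in the theory of neural network pruning \cite{pensia20}. Becchetti, da Cunha, Clementi, d'Amore, Lesfari, Natale and Trevisan obtained the following analogue for vectors. Here and below, logarithms are in base $2$.

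\begin{theorem}[Becchetti et al., {\cite[Theorem 2]{becchetti22}}]
\label{thm:source}
There is a universal constant $C>0$ with the following property. Let $\varepsilon\in(0,1)$ and let $\X_1,\dots,\X_n$ be independent standard normal vectors in $\R^d$, where
\[
    n\ge Cd^3\log\frac1\varepsilon\cdot\Bigl(\log\frac1\varepsilon+\log d\Bigr).
\]
Then, with high probability, every $\vz\in[-1,1]^d$ admits a set $S_{\vz}\subseteq[n]$ with $\norm{\vz-\sum_{i\in S_{\vz}}\X_i}_\infty\le2\varepsilon$. If $\varepsilon\le\frac12$, these sets can be taken of size $\lfloor n/(6\sqrt d)\rfloor$.
\end{theorem}

In \cite{becchetti22} the last clause is written without the rounding and without the condition $\varepsilon\le\frac12$. Some such condition is needed, because the hypothesis on $n$ becomes void as $\varepsilon\to1$ (see Remark~\ref{rem:large-eps}).

The purpose of this paper is to give a simple proof of Theorem~\ref{thm:source}. The same argument yields a stronger statement.

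\begin{theorem}[Main Theorem]
\label{thm:main}
Let $\varepsilon\in(0,1)$, let $\X_1,\dots,\X_n$ be independent standard normal vectors in $\R^d$, and let $k$ be an integer with
\[
    2^{11}\,d\log\frac{2d}{\varepsilon}\le k\le\frac n2 .
\]
Then, with probability at least $1-2^{-k/96}$, every $\vz\in[-1,1]^d$ admits a set $S_{\vz}\subseteq[n]$ of size exactly $k$ with
\[
    \Bigl\lVert \vz-\sum_{i\in S_{\vz}}\X_i\Bigr\rVert_\infty\le2\varepsilon .
\]
\end{theorem}

Thus $\mathcal{O}(d\log\frac{2d}{\varepsilon})$ vectors suffice if the size of the subsets is free, and $\mathcal{O}(d^{3/2}\log\frac{2d}{\varepsilon})$ suffice if it must be $\lfloor n/(6\sqrt d)\rfloor$. For $\varepsilon\le\frac14$, the first bound has the optimal order. We have not tried to optimise the constants.

The proof takes about two pages. Apart from basic linear algebra and Gaussian integrals, the only results it quotes are Fermat's little theorem, Bertrand's postulate and H\"older's inequality.

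\paragraph{Organisation of the paper.}
Section~\ref{sec:related} reviews earlier proofs and the origin of our tools, and Section~\ref{sec:overview} explains the idea. The complete proofs of Theorems~\ref{thm:source} and~\ref{thm:main} are in Sections~\ref{sec:prelim} and~\ref{sec:proof}. Two supplements follow: a consequence for the Neural Net Evolution model (Section~\ref{sec:nne}) and the matching lower bound (Section~\ref{sec:tight}).

\section{Related work}
\label{sec:related}

Two methods account for most of the work on the RSSP. The first reveals the variables one at a time and follows the measure of the set of approximable targets. This is the method of Lueker \cite{lueker98}. It was simplified by da Cunha et al.\ \cite{dacunha23} and recently adapted to discrete inputs by Kumar and Natale \cite{kumar26}. These arguments are one-dimensional, and their direct extension to vectors loses a factor exponential in $d$ \cite[Section 3.1]{becchetti22}.

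The other is the second-moment method, used by Lueker \cite{lueker82} for scalars and by Dyer and Frieze \cite{dyer89} for vectors. Borst, Dadush, Huiberts and Tiwari \cite{borst23} refined it to approximate one target with constant probability, from a sample of size polynomial in $d$. The proof in \cite{becchetti22}, which is the work closest to ours, also follows this route. So do two later papers. Natale et al.\ \cite{natale24} treat subsets of prescribed size for $d=1$. Da Cunha, d'Amore and Natale \cite{structured23} treat normal vectors multiplied by independent normal scalars, and reach one target with constant probability from $\mathcal{O}(d^4\log\frac d\varepsilon)$ samples. In the extended version of their paper they conjecture that the right dependence on $d$ for the multidimensional problem is close to linear. Theorem~\ref{thm:main} confirms this for standard normal vectors. We do not treat their distribution, nor the discrete and log-concave ones considered by Borst, Dadush and Mikulincer \cite{mikulincer23}.

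For the related task of making a \emph{signed} sum of $n\gg d$ standard normal vectors small, Turner, Meka and Rigollet \cite{turner20} showed that the optimum has order $\sqrt n\,2^{-n/d}$, again by a second-moment computation.

Our tools are classical. Sorting signed sums into boxes and subtracting two that share a box is Beck's partial colouring argument \cite{beck81}. Spencer \cite{spencer85} combined it with an extremal theorem on the discrete cube, due to Kleitman, to make the two sign vectors far apart. We use in its place the forbidden-distance theorem of Frankl and Wilson \cite{frankl81}, which lets us prescribe their distance exactly. The short polynomial proof of that theorem included below is not ours: it follows Alon, Babai and Suzuki \cite{alon91} and Nilli \cite{nilli94}. Symmetrisation by random signs and the Gaussian change of measure in Lemma~\ref{lem:shift} are standard, and the final union bound over a grid is as in \cite{becchetti22}. Our contribution is the observation, new as far as we know, that these tools together solve the RSSP.

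\section{Overview of our analysis}
\label{sec:overview}

\subsection{Insights on the difficulty of the problem}

A second-moment proof counts the subsets whose sum lies near the target, so it must control the joint law of two overlapping sums. In \cite{becchetti22} this is done by constructing a family of subsets with small intersections and proving sharp inequalities for Gaussian integrals. The inequalities have to be sharp because any loss in one coordinate is raised to the power $d$. The outcome is a constant probability of success for one target, which must then be amplified by independent repetitions.

The pigeonhole principle is indifferent to dependence. There are $2^m$ signed sums of $m$ vectors, and they typically fit in about $(m/\varepsilon)^d$ cubes of side $2\varepsilon$. So two of them nearly coincide once $m$ is a large multiple of $d\log\frac{2d}{\varepsilon}$. The apparent obstacle is that their difference, divided by two, has coefficients in $\{-1,0,1\}$, whereas a subset sum has coefficients in $\{0,1\}$.

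\subsection{Our approach}

Symmetry removes this obstacle. If two sign vectors $\vs$ and $\vt$ differ exactly on the set $T$, then
\begin{equation}
\label{eq:difference}
    \sum_{i}s_i\X_i-\sum_i t_i\X_i=2\sum_{i\in T}s_i\X_i .
\end{equation}
The last sum is an ordinary subset sum of the vectors $s_1\X_1,\dots,s_m\X_m$, and these have the same joint law as $\X_1,\dots,\X_m$. Moreover, \emph{almost every} $\vs$ shares its cube with some other $\vt$, since each cube contains at most one exception. Hence the original sample is overwhelmingly likely to have a nonempty subset with sum near $\bm 0$.

By the Frankl--Wilson theorem, the exceptions remain exponentially rare when we prescribe a suitable value of $|T|$. Knowing $|T|$ lets us move the target. Subtracting $\vz/|T|$ from every vector turns the target $\vz$ into $\bm0$, and after such a small translation the probability of failure is still exponentially small. We can therefore take a union bound over the targets directly.

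\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and use bold letters for vectors, in upper case when they are random. The Euclidean and maximum norms are $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$. The \emph{distance} $h(\vs,\vt)$ between $\vs,\vt\in\{-1,1\}^m$ is the number of coordinates in which they differ.

We need two known facts, and we prove both.

\begin{lemma}[Frankl--Wilson]
\label{lem:fw}
Let $p$ be an odd prime and let $m=4p-1$. If no two elements of $\FF\subseteq\{-1,1\}^m$ are at distance exactly $2p$, then $|\FF|\le 2^{m-3p/4}$.
\end{lemma}

\begin{proof}
Split $\FF$ into two classes according to the parity of the number of entries $-1$, and let $\FF'$ be either class. The distance between two distinct elements of $\FF'$ is even, lies strictly between $0$ and $4p$, and differs from $2p$. So it is not a multiple of $p$. For $\vs\in\FF'$, define $f_{\vs}\colon\{-1,1\}^m\to\mathbb{F}_p$ by
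\[
    f_{\vs}(\vt)=1-\Bigl(\sum_{i=1}^m(1-s_it_i)\Bigr)^{p-1}=1-\bigl(2h(\vs,\vt)\bigr)^{p-1}.
\]
By Fermat's little theorem, $f_{\vs}$ equals $1$ at $\vs$ and vanishes on the rest of $\FF'$, so these functions are linearly independent. Since $t_i^2=1$, they lie in the span of the monomials $\prod_{i\in I}t_i$ with $|I|\le p-1$. Therefore
\[
    |\FF'|\le\sum_{j=0}^{p-1}\binom mj
    \le3^{p-1}\sum_{j=0}^m\binom mj3^{-j}
    =3^{p-1}\Bigl(\frac43\Bigr)^m
    =2^{m-1}\Bigl(\frac{16}{27}\Bigr)^p .
\]
Add the bounds for the two classes and use $\frac{16}{27}<2^{-3/4}$.
\end{proof}

\begin{lemma}
\label{lem:shift}
If $\G$ is a standard normal vector in $\R^D$, then for every Borel set $B\subseteq\R^D$ and every $\vv\in\R^D$,
\[
    \pr{\G+\vv\in B}\le\pr{\G\in B}^{1/9}\,e^{\norm{\vv}_2^2/16}.
\]
\end{lemma}

\begin{proof}
Comparing the two densities, the left side equals $\expect{\mathbf{1}_B(\G)\,L}$, where $L=e^{\langle\vv,\G\rangle-\norm{\vv}_2^2/2}$. For every real $a$ we have $\expect{L^a}=e^{a(a-1)\norm{\vv}_2^2/2}$. Apply H\"older's inequality with exponents $9$ and $\frac98$.
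\end{proof}

\section{Proof of the main result}
\label{sec:proof}

Throughout this section, $\varepsilon\in(0,1)$ and the $\X_i$ are independent standard normal vectors in $\R^d$. We begin with the target $\bm0$.

\begin{lemma}
\label{lem:zero}
Let $p$ be an odd prime and let $m=4p-1$. Let $\BB$ be the set of tuples $(\vx_1,\dots,\vx_m)\in(\R^d)^m$ such that $\norm{\sum_{i\in T}\vx_i}_\infty>\varepsilon$ for every $T\subseteq[m]$ of size $2p$. Then
\[
    \pr{(\X_1,\dots,\X_m)\in\BB}\le\Bigl(\frac{4p}{\varepsilon}\Bigr)^d\,2^{-3p/4}.
\]
\end{lemma}

\begin{proof}
Call $\vs\in\{-1,1\}^m$ \emph{bad} if $(s_1\X_1,\dots,s_m\X_m)\in\BB$. By symmetry, all sign vectors have the same probability of being bad. So the probability we want equals the expected fraction of bad sign vectors.

Fix the sample and let $R_j=\sum_{i=1}^m|(\X_i)_j|$ for $j\in[d]$. All the signed sums $\sum_is_i\X_i$ lie in the box $\prod_j[-R_j,R_j]$, which we cover by at most $\prod_j(1+R_j/\varepsilon)$ cubes of side $2\varepsilon$.

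Two bad sign vectors $\vs,\vt$ whose signed sums lie in the same cube cannot be at distance $2p$. Otherwise, by \eqref{eq:difference}, the set $T$ on which they differ would have size $2p$ and satisfy $\norm{\sum_{i\in T}s_i\X_i}_\infty\le\varepsilon$, so $\vs$ would not be bad. By Lemma~\ref{lem:fw}, each cube thus accounts for at most $2^{m-3p/4}$ bad sign vectors, and the fraction of bad sign vectors is at most
\[
    2^{-3p/4}\prod_{j=1}^d\Bigl(1+\frac{R_j}{\varepsilon}\Bigr).
\]
The $R_j$ are independent and $\expect{R_j}\le m$, so the product has expectation at most $(1+m/\varepsilon)^d\le(4p/\varepsilon)^d$.
\end{proof}

A single translation now handles both an arbitrary target and an arbitrary size.

\begin{theorem}
\label{thm:target}
Let $k\ge8$ and $n\ge2k$ be integers. With probability at least
\[
    1-\Bigl(\frac{k}{\varepsilon^2}\Bigr)^d\,2^{-k/48},
\]
every $\vz\in[-1,1]^d$ admits a set $S_{\vz}\subseteq[n]$ of size $k$ with $\norm{\vz-\sum_{i\in S_{\vz}}\X_i}_\infty\le2\varepsilon$.
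\end{theorem}

\begin{proof}
Bertrand's postulate gives a prime $p$ with $\frac k4<p\le\frac k2$, and $p$ is odd because $k\ge8$. Let $m$ and $\BB$ be as in Lemma~\ref{lem:zero}, so that
\[
    q:=\pr{(\X_1,\dots,\X_m)\in\BB}\le(2k/\varepsilon)^d\,2^{-3k/16}.
\]
We pad sets of size $2p$ with $r=k-2p$ fixed indices, where $0\le r<2p$. Namely, let $P=\{m+1,\dots,m+r\}$, which is contained in $[n]$ since $m+r=k+2p-1<2k$. The vector $\W=\sum_{i\in P}\X_i$ has law $\mathcal{N}(\bm0,r\bm{I}_d)$ and is independent of $\X_1,\dots,\X_m$.

Fix $\vz\in[-1,1]^d$, and say that $\vz$ is \emph{missed} if no sum of exactly $k$ of the vectors lies within $\varepsilon$ of it in the maximum norm. Put $\U=(\W-\vz)/(2p)$. For every $T\subseteq[m]$ of size $2p$, the set $T\cup P$ has size $k$, and
\[
    \sum_{i\in T}(\X_i+\U)=\sum_{i\in T\cup P}\X_i-\vz .
\]
So if $\vz$ is missed, then $(\X_1+\U,\dots,\X_m+\U)\in\BB$. Condition on $\W$ and apply Lemma~\ref{lem:shift} in $\R^{dm}$ with $\vv=(\U,\dots,\U)$. Since
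\[
    \norm{\vv}_2^2=\frac{m}{4p^2}\norm{\W-\vz}_2^2\le\frac2p\bigl(\norm{\W}_2^2+d\bigr),
\]
averaging over $\W$ gives
\[
    \pr{\vz\text{ is missed}}
    \le q^{1/9}\,e^{d/(8p)}\,\expect{e^{\norm{\W}_2^2/(8p)}}
    =q^{1/9}\,e^{d/(8p)}\Bigl(1-\frac{r}{4p}\Bigr)^{-d/2}
    \le2^dq^{1/9}.
\]
The last step uses $r<2p$ and $e^{1/(8p)}\le\sqrt2$.

Finally, take a grid of $\lceil1/\varepsilon\rceil^d\le(2/\varepsilon)^d$ points of $[-1,1]^d$ such that every point of $[-1,1]^d$ is within $\varepsilon$ of the grid. If no grid point is missed, the conclusion holds. The probability that some grid point is missed is at most
\[
    \Bigl(\frac4\varepsilon\Bigr)^d\Bigl(\frac{2k}{\varepsilon}\Bigr)^{d/9}2^{-k/48}
    \le\Bigl(\frac{k}{\varepsilon^2}\Bigr)^d\,2^{-k/48},
\]
because $4(2k)^{1/9}\le k$ for $k\ge8$.
\end{proof}

The two theorems of the Introduction follow by substitution.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
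Let $x=k/d$, so that $x\ge2^{11}\log\frac{2d}{\varepsilon}\ge2^{11}$. As $\frac{\log x}{x}$ is decreasing in this range,
\[
    \log\frac{k}{\varepsilon^2}\le\log x+2\log\frac{2d}{\varepsilon}\le\frac{11x+2x}{2^{11}}\le\frac{x}{96}.
\]
Hence $(k/\varepsilon^2)^d\le2^{k/96}$, and Theorem~\ref{thm:target} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
If $\varepsilon>\frac12$, the empty set serves every target. If $\varepsilon\le\frac12$, the hypothesis gives $n\ge\frac C2d^3\log\frac{2d}{\varepsilon}$. Take $C=24\cdot2^{11}$ and apply Theorem~\ref{thm:main} with $k=\lfloor n/(6\sqrt d)\rfloor\ge n/(12\sqrt d)$. The probability of failure is at most $2^{-n/(1152\sqrt d)}$.
\end{proof}

\begin{remark}
The quantitative form of Theorem~\ref{thm:source} in \cite[Theorem 9]{becchetti22} concerns subsets of size $\alpha n$ with $0<\alpha\le1/(6\sqrt d)$. Writing $\Lambda=\log\frac{d}{\alpha\varepsilon}$, it assumes $n\ge Cd^2\alpha^{-2}\Lambda\log\frac1\varepsilon$ and bounds the probability of failure by $\varepsilon^{-d}\,2^{-\alpha^2n/(Cd\Lambda)}$. For $\varepsilon\le\frac12$ and $C$ as above, this also follows from Theorem~\ref{thm:main}: the choice $k=\lfloor\alpha n\rfloor$ gives the smaller bound $2^{-\alpha n/192}$.
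\end{remark}

\begin{remark}
\label{rem:large-eps}
For every $\varepsilon\in(0,1)$, Theorem~\ref{thm:main} provides subsets of size $\lfloor n/(6\sqrt d)\rfloor$ as soon as $n\ge12\cdot2^{11}d^{3/2}\log\frac{2d}{\varepsilon}$. The hypothesis of Theorem~\ref{thm:source} alone cannot guarantee this size when $\varepsilon$ is arbitrarily close to $1$. Indeed, it then allows $n=\lceil6\sqrt d\rceil$, for which the subsets are singletons. The probability that some $\X_i$ lies within $2$ of the origin is at most $n\cdot0.96^d$, which tends to $0$ as $d$ grows.
\end{remark}

\section{Application to Neural Net Evolution}
\label{sec:nne}

Becchetti et al.\ apply their theorem to a Gaussian variant of the Neural Net Evolution model of \cite{gorantla19}. In that variant, each of $n$ genes carries an independent tensor $\bm\Theta^{(i)}\in\R^{\ell\times d\times d}$ with independent standard normal entries. A genotype $\vx\in\{0,1\}^n$ encodes the network of depth $\ell$ and width $d$ whose weights are $\bm\Theta_{\vx}=\sum_ix_i\bm\Theta^{(i)}$. Their bound on the number of genes needed to approximate all networks with weights in $(-1,1)$ is cubic in the number of weights. Theorem~\ref{thm:main}, in dimension $\ell d^2$ and with $k=\lfloor n/2\rfloor$, makes it almost linear.

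\begin{corollary}
In this model, let $\varepsilon\in(0,1)$, $w=\ell d^2$ and $n\ge2^{13}w\log\frac{2w}{\varepsilon}$. With probability at least $1-2^{-\lfloor n/2\rfloor/96}$, every tensor in $[-1,1]^{\ell\times d\times d}$ agrees with some $\bm\Theta_{\vx}$ up to $2\varepsilon$ in each entry.
\end{corollary}

\section{Tightness of analysis}
\label{sec:tight}

A counting argument in \cite[Section 3.1]{becchetti22} shows that $\Omega(d\log\frac1\varepsilon)$ vectors are necessary for small $\varepsilon$. For standard normal vectors, a union bound shows that the term $d\log d$ is necessary as well, even for one target and with no restriction on the size of the subsets.

\begin{proposition}
There is a universal constant $c>0$ with the following property. Let $\varepsilon\in(0,\frac14]$ and let $\X_1,\dots,\X_n$ be independent standard normal vectors in $\R^d$. If, with probability at least $\frac12$, some subset sum lies within $2\varepsilon$ of $(1,\dots,1)$ in the maximum norm, then $n\ge c\,d\log\frac d\varepsilon$.
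\end{proposition}

\begin{proof}
The empty sum is too far from the target, so $n\ge1$. A sum of $j\ge1$ vectors has density at most $(2\pi j)^{-d/2}$, so it falls in a given cube of side $4\varepsilon$ with probability at most $(2\varepsilon/\sqrt j)^d$. Hence
\begin{equation}
\label{eq:first-moment}
    \frac12\le(2\varepsilon)^d\sum_{j=1}^n\binom nj\,j^{-d/2}.
\end{equation}
Bounding the sum by $2^n$ gives $2n\ge n+1\ge d\log\frac1{2\varepsilon}\ge\frac d2\log\frac1\varepsilon$. This proves the claim when $d$ is bounded by any fixed constant.

It remains to show that $n>\frac d4\log d$ for all large $d$. Suppose otherwise. Splitting the sum in \eqref{eq:first-moment} at $j=\sqrt d$ gives
\[
    \frac12\le2^{-d}\Bigl((n+1)^{\sqrt d}+2^nd^{-d/4}\Bigr)
    \le2^{-d}\Bigl(\bigl(\tfrac d4\log d+1\bigr)^{\sqrt d}+1\Bigr).
\]
The right side tends to $0$ as $d\to\infty$, which is a contradiction for large $d$.
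\end{proof}

\end{document}
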